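# Deterministic Inequalities for M-estimators under Smoothness in One Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic inequalities of Kuchibhotla (2018) and their successors expand a smooth M-estimator by controlling the Hessian on a neighborhood large enough to contain the estimator. We show that convex problems need control in only one direction, that of the Newton step. If the logarithmic rate of change $\tau$ of the Hessian along this step is less than one, then the estimator exists. The relative error of its linear expansion, measured by the square root of the symmetrized Bregman divergence, is at most $\tau/2+O(\tau^2)$. The threshold $1$ and the constant $1/2$ are sharp, and no dimension, eigenvalue or leverage enters. The result allows arbitrary convex constraints and penalties, and it extends to monotone estimating equations. It also gives a two-term bound in the Hessian norm, and both terms are needed. The example that proves this shows that the original Euclidean inequality is false as stated. As an application, we obtain the linear expansion for logistic and Poisson regression with dependent responses, for every design of leverage $O(p/n)$, when $p=o(n^{3/4})$. The exponent $3/4$ is optimal for Poisson regression.

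## 1 Introduction

Let $L_1,\dots,L_n$ be smooth convex losses on $\mathbb R^q$, one for each observation. Let $P$ be a proper closed convex function, such as a penalty or the indicator of a constraint set. We study

$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb R^q}\,\{F(\theta)+P(\theta)\},\qquad F:=\frac1n\sum_{i=1}^nL_i .$$

Fix a target $\theta_0$. Write $Q:=\nabla_2F(\theta_0)$ for the Hessian there, and put $\|v\|_Q^2:=v^\top Qv$. When $P=0$, the estimation error is classically approximated by the Newton step $\Delta=-Q^{-1}\nabla F(\theta_0)$. A deterministic inequality bounds the remainder $\hat\theta-\theta_0-\Delta$ for each data set, so it can be used under any form of dependence.

Theorem 3.1 of Kuchibhotla (2018), a paper we cite as [K], is such a statement. Put $\delta:=1.5\|\Delta\|_2$ and

$$C_i(u):=\sup_{\|\theta-\theta'\|_2\le u}\ \sup_{v}\ \frac{v^\top\nabla_2L_i(\theta)v}{v^\top\nabla_2L_i(\theta')v}.$$

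The theorem asserts that, if $P=0$ and $\max_iC_i(\delta)\le4/3$, then $\hat\theta$ exists and

$$\delta/2\le\|\hat\theta-\theta_0\|_2\le\delta,\qquad \|\hat\theta-\theta_0-\Delta\|_2\le\{\max_iC_i(\delta)-1\}\,\delta. \tag{1}$$

### 1.1 The need for a new inequality

The hypothesis of (1) ignores the direction of $\Delta$. In Poisson regression with $p$ covariates, it asks that $\max_i\|X_i\|_2\|\Delta\|_2$ be small. This quantity is typically of order $p/\sqrt n$, whereas the step changes a linear predictor by $X_i^\top\Delta$, which is of order $\sqrt{p/n}$. Later results, reviewed in Section 3.1, improve the metric and the size of the neighborhood. They still need a smallness condition that involves every direction.

There is also an error in the proof of (1). For a second Hessian $Q'$, the proof equates $\|Q^{-1}Q'-I\|_{op}$ with $\sup_v|v^\top Q'v/v^\top Qv-1|$. The latter is the norm of $Q^{-1/2}Q'Q^{-1/2}-I$. The argument works if every norm, including the one defining $C_i$, is replaced by $\|\cdot\|_Q$, but this changes the hypothesis. Under the stated hypothesis, the remainder can be arbitrarily large in both norms (Proposition 3.1).

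### 1.2 Can one direction be enough?

The estimator may lie far from $\theta_0+\Delta$, in a direction $v$ along which the Hessian collapses. A contraction argument on a ball cannot handle this. Instead we move the whole Newton segment parallel to itself in the direction $v$ and follow its linearization error. Since mixed derivatives commute, the rate of change of this error involves only the variation of the Hessian along $\Delta$. No smoothness bound along $v$ is needed. Lemma A.1 carries out this argument.

### 1.3 Organization

Section 2 treats monotone estimating equations. Section 3 contains the main inequality for M-estimators, with examples and counterexamples. Section 4 applies it to generalized linear models of growing dimension, and Section 5 concludes. Proofs are in the appendices.

## 2 The Basic Result

Let $f:\mathbb R^q\to\mathbb R^q$ be twice continuously differentiable, with Jacobian $J$. Assume that $f$ is monotone, that is, $\|u\|_\theta^2:=u^\top J(\theta)u\ge0$ for all $u$ and $\theta$. Define

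$$d(\theta,\theta')^2:=(\theta-\theta')^\top\{f(\theta)-f(\theta')\}=\int_0^1\|\theta-\theta'\|^2_{\theta'+b(\theta-\theta')}\,db .$$

Thus $d$ is the length of $\theta-\theta'$ under the Jacobian averaged along the segment. When $f$ is a gradient, $d^2$ is the symmetrized Bregman divergence.

Write $\partial_v$ for the derivative in the direction $v$. Let $\tau_f(v)$ be the least $\tau\ge0$ such that

$$|u^\top\partial_vJ(\theta)u'|\le\tau\|u\|_\theta\|u'\|_\theta\qquad\text{for all }\theta,u,u', \tag{2}$$

with $\tau_f(v)=\infty$ if there is none.

We want to solve $0\in f(\theta)+\partial P(\theta)$. Suppose that $\|\cdot\|_{\theta_0}$ is a norm. The Newton step (Josephy, 1979) is the unique $\Delta$ with

$$0\in f(\theta_0)+J(\theta_0)\Delta+\partial P(\theta_0+\Delta). \tag{3}$$

For $P=0$ it equals $-J(\theta_0)^{-1}f(\theta_0)$.

**Theorem 2.1.** *Suppose that $\tau:=\tau_f(\Delta)<1$, and put $\eta:=(1-\tau)e^{-\tau}$. Then $0\in f(\theta)+\partial P(\theta)$ has a solution, and every solution $\theta^\star$ satisfies*

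$$d(\theta^\star,\theta_0+\Delta)\le\frac{e^\tau-1}{2\eta}\,\exp\Big(\frac{\tau^2}{2\eta}\Big)\,\|\Delta\|_{\theta_0}.$$

The proof is in Appendix A. Newton–Kantorovich theorems, such as Theorem 2.2 of [K], bound the variation of $J$ in all directions. Here $\tau_f(v)$ may be infinite for every $v$ not parallel to $\Delta$. In exchange, we assume monotonicity and require (2) at every $\theta$. The existence statement is analogous to the criterion that a self-concordant function with Newton decrement below one has a minimizer (Nesterov, 2004, Theorem 4.1.11).

**Remark 2.1** (Sharpness). The coefficient of $\|\Delta\|_{\theta_0}$ is $\tau/2+O(\tau^2)$. Take $f(\theta)=e^\theta-1-t$, $P=0$ and $\theta_0=0$, so that $\Delta=t$ and $\tau=|t|$. For $t=-1$ there is no root, so the threshold is exact. As $t\to0$, the root $\theta^\star=\log(1+t)$ satisfies $d(\theta^\star,t)\sim|\theta^\star-t|\sim t^2/2$. Hence the constant $1/2$ is also exact. ⋄

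**Remark 2.2** (Passing to a fixed norm). Suppose that $\|u\|_\theta^2\ge\alpha\|u\|_{\theta_0}^2$ for all $u$ whenever $\|\theta-\theta_0-\Delta\|_{\theta_0}\le T$, where $\alpha,T>0$. Put $v=\theta^\star-\theta_0-\Delta$ and $d=d(\theta^\star,\theta_0+\Delta)$. The integral formula gives $d^2\ge\alpha\|v\|_{\theta_0}\min\{\|v\|_{\theta_0},T\}$, and so

$$\|v\|_{\theta_0}\le\max\{d/\sqrt\alpha,\ d^2/(\alpha T)\}.$$

The ball may be arbitrarily small and need not contain $\theta^\star$. ⋄

## 3 Deterministic Inequality for Convex Losses with Constraints

For an average of convex losses, the worst rate of change can be replaced in the leading term by a mean square. From now on, $d$ and $\Delta$ refer to $f=\nabla F$. Thus

$$\Delta=\operatorname*{arg\,min}_v\ \{\nabla F(\theta_0)^\top v+\tfrac12\|v\|_Q^2+P(\theta_0+v)\}.$$

Put $H_i:=\nabla_2L_i(\theta_0)$. Let $\tau_i(v)\in[0,\infty]$ be the least $\tau$ such that

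$$\nabla_2L_i(\theta+sv)\preceq e^{\tau|s|}\,\nabla_2L_i(\theta)\qquad\text{for all }\theta\in\mathbb R^q,\ s\in\mathbb R. \tag{4}$$

We use two assumptions.

**(A1)** Each $L_i$ is convex and twice continuously differentiable, and $Q\succ0$.

**(A2)** $\tau:=\max_i\tau_i(\Delta)<1$.

Define

$$\rho:=\frac{e^\tau}{2(1-\tau)}\Big\{\frac1n\sum_{i=1}^n(e^{\tau_i(\Delta)}-1)^2\,\Delta^\top H_i\Delta\Big\}^{1/2},\qquad r:=e^{\tau/2}\rho,$$

and, with the convention $\infty\cdot0=0$,

$$\nu:=\sup_{\|v\|_Q=1}\frac1n\sum_{i=1}^n\tau_i(v)\,v^\top H_iv .$$

**Theorem 3.1.** *Under (A1) and (A2), the function $M:=F+P$ attains its minimum. Let $\hat\theta$ be any minimizer and put $v:=\hat\theta-\theta_0-\Delta$. Then*

$$d(\hat\theta,\theta_0+\Delta)\le\rho,\qquad 0\le M(\theta_0+\Delta)-M(\hat\theta)\le\rho^2. \tag{5}$$

*Moreover,*

$$\frac1n\sum_{i=1}^n\frac{v^\top H_iv}{1+\tau_i(v)}\le r^2, \tag{6}$$

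*and, if $\nu<\infty$,*

$$\|\hat\theta-\theta_0-\Delta\|_Q\le r+\nu r^2. \tag{7}$$

*If $P=0$, then also*

$$\frac{\|\Delta\|_Q^2}{1+\tau}\le d(\hat\theta,\theta_0)^2\le\frac{\|\Delta\|_Q^2}{1-\tau}. \tag{8}$$

*Proof.* See Appendix B. ∎

**Remark 3.1** (Size of the remainder). All these quantities are invariant under affine changes of parameter, and $\nu$ is not required to be small. Both $\rho$ and $r$ are at most $\{\tau/2+O(\tau^2)\}\|\Delta\|_Q$. The example in Remark 2.1 is a gradient, so the threshold in (A2) and the leading constant in the bounds on $d$ and $\|v\|_Q$ are sharp. For $\tau\le1/2$, direct evaluation gives

$$r^2\le\frac9n\sum_{i=1}^n\tau_i(\Delta)^2\,\Delta^\top H_i\Delta. \tag{9}$$

⋄

**Remark 3.2** (General constraints). Remark 6.1 of [K] asks whether a useful deterministic inequality exists under inequality or abstract constraints. Theorem 3.1 provides one for every nonempty closed convex constraint set. It needs no constraint qualification or strict complementarity. It also covers non-smooth penalties such as the lasso. ⋄

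**Example 3.1** (Generalized linear models). Let $L_i(\theta)=\ell_i(X_i^\top\theta)$ with $|\ell_i'''|\le\ell_i''$. This includes logistic, Poisson and negative binomial regression with non-negative weights. Then $\tau_i(v)\le|X_i^\top v|$. So the estimator exists whenever

$$\max_i|X_i^\top\Delta|<1 .$$

If this maximum is at most $1/2$, then $r^2\le9n^{-1}\sum_i\ell_i''(X_i^\top\theta_0)(X_i^\top\Delta)^4$.

**Example 3.2** (Cox model). Up to a linear term, a failure with risk set $\mathcal S_i$ contributes $L_i(\theta)=\log\sum_{j\in\mathcal S_i}\exp(X_j^\top\theta)$. Here

$$u^\top\nabla_2L_i(\theta)u=\min_c\sum_{j\in\mathcal S_i}\pi_j(\theta)(X_j^\top u-c)^2,\qquad \pi_j(\theta)\propto\exp(X_j^\top\theta).$$

Put $o_i=\max_{j,l\in\mathcal S_i}(X_j-X_l)^\top v$. Replacing $\theta$ by $\theta+sv$ multiplies each probability $\pi_j$ by at most $e^{|s|o_i}$, so $\tau_i(v)\le o_i$. The hypothesis of Theorem 4.1 of [K] forces $\tau\le1/12$, and is therefore stronger than (A2).

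The function $C_i$ in (1) may be any modulus of continuity, whereas (4) is a Lipschitz condition. For regression losses we can also allow any modulus. Let $L_i(\theta)=\ell_i(X_i^\top\theta)$ with $\ell_i''$ continuous and positive. Put $u_i=X_i^\top\theta_0$, $t_i=X_i^\top\Delta$, and

$$c_i:=\sup\{\ell_i''(s)/\ell_i''(s'):\ s,s'\text{ between }u_i\text{ and }u_i+2t_i,\ |s-s'|\le|t_i|\}.$$

**Theorem 3.2.** *If $Q\succ0$ and $\max_ic_i\le4/3$, then $F+P$ attains its minimum, and (5) holds with*

$$\rho=\frac{36}{11}\Big\{\frac1n\sum_{i=1}^n(c_i-1)^2\,\ell_i''(u_i)\,t_i^2\Big\}^{1/2}.$$

This hypothesis is a local form of the one in Corollary 3.1 of [K], with $|X_i^\top\Delta|$ in place of $1.5\|X_i\|_2\|\Delta\|_2$. It applies, for example, to probit regression.

The next result shows that the second term of (7) is needed. It also shows that, for general losses, the rate in (A2) cannot be replaced by a bound on $C_i(\delta)$.

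**Proposition 3.1.** *Let $q=2$, $\theta_0=0$ and $P=0$.*

*(a) For $0<t\le1/2$ and $0<\gamma\le1$, there is a weighted Poisson regression with $\|X_i\|_2\le\sqrt2$ and $\tau=\|\Delta\|_2=\|\Delta\|_Q=t$ for which*

$$\|\hat\theta-\Delta\|_2\ge\frac{t^2}{4\gamma},\qquad \|\hat\theta-\Delta\|_Q\ge\frac{t^3}{4\sqrt{5\gamma}}\ge\frac{\nu r^2}{180}.$$

*For $t=0.1$ it satisfies $\max_iC_i(\delta)\le4/3$, so (1) fails when $\gamma$ is small.*

*(b) There is a smooth loss $L_1$ with positive definite Hessian and $C_1(\delta)\le4/3$ that has no minimizer.*

### 3.1 Comparison with assumptions in the literature

Imposed in every direction, with $\tau_i(v)\le R\|v\|_2$, condition (4) is the quasi-self-concordance of Bach (2010). It is developed by Karimireddy, Stich and Jaggi (2018), Sun and Tran-Dinh (2019), and Ostrovskii and Bach (2021). Doikov (2023) treats composite objectives. The integration of (4) that gives (6) is standard in this literature.

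Put $\bar\nu:=\max_i\sup_{\|v\|_Q=1}\tau_i(v)$. In the best coordinates, Bach's existence and expansion result requires $\bar\nu\|\Delta\|_Q\le1/2$. Since $\tau\le\bar\nu\|\Delta\|_Q$ and $\nu\le\bar\nu$, inequality (7) recovers the remainder $O(\bar\nu\|\Delta\|_Q^2)$ in that regime. It remains valid when $\bar\nu\|\Delta\|_Q$ is arbitrarily large.

The closest recent results are the following.

- Spokoiny (2025, Theorem 3.5), taken in the Hessian metric, assumes $\tau_3\|\Delta\|_Q\le3/8$. Here $\tau_3$ bounds the third derivative on a ball, in all unit directions. The remainder is then at most $(8/9)\tau_3\|\Delta\|_Q^2$.
- Rubinstein and Hopkins (2025) bound the change of the Hessian only along the Newton segment. They also require strong convexity on a ball around the Newton point, with radius larger than their error bound.

Both results are local and keep cancellations in the third derivative, so they can give smaller bounds when they apply. Theorem 3.1 removes the need for a ball that contains the estimator, and Section 4 shows that this enlarges the admissible dimension.

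For separable objectives, two related ideas are familiar from interior point methods. A Newton step supplies a dual feasible point (Boyd and Vandenberghe, 2004, Chapter 11), and its error is governed by a fourth moment (Mądry, 2013). The bound in Example 3.1 has this form. Our proof does not use separability.

## 4 Application to Generalized Linear Models of Growing Dimension

Let $x_1,\dots,x_n$ be fixed vectors spanning $\mathbb R^p$. Take $P=0$ and

$$L_i(\beta)=\psi(x_i^\top\beta)-Y_ix_i^\top\beta,\qquad \psi(u)=\log(1+e^u)\ \text{ or }\ \psi(u)=e^u .$$

Suppose that the target $\beta_0$ solves $\sum_ix_i\{\mathbb EY_i-\psi'(x_i^\top\beta_0)\}=0$. The model need not be correct. Put

$$\epsilon_i=Y_i-\mathbb EY_i,\qquad w_i=\psi''(x_i^\top\beta_0),\qquad h_i=x_i^\top(nQ)^{-1}x_i,\qquad h=\max_ih_i .$$

Then $\Delta=(nQ)^{-1}\sum_ix_i\epsilon_i$ is an average. Also, $nd(\beta,\beta')^2$ is the symmetrized Kullback–Leibler divergence between the two fitted models. Everything may vary with $n$ except the constant $K$ in the following assumption.

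**(D)** $\min_iw_i\ge1/K$, and $(\mathbb E|\sum_ia_i\epsilon_i|^8)^{1/8}\le K\|a\|_2$ for all $a\in\mathbb R^n$.

By Burkholder's inequality, the moment condition holds for martingale differences with bounded eighth moments. Under (D), $\|\Delta\|_Q=O_p(\sqrt{p/n})$.

**Theorem 4.1.** *Assume (D).*

*(a) If $h^3p\to0$, then $\hat\beta$ exists with probability tending to one, and*

$$\|\hat\beta-\beta_0-\Delta\|_Q=O_p\big(\sqrt h+\sqrt{h^3p}\big)\sqrt{p/n}.$$

*(b) Suppose instead that $h\log n\to0$ and that $\mathbb E\exp(\sum_ia_i\epsilon_i)\le\exp(K\|a\|_2^2)$ for all $a$. Then $\hat\beta$ exists with probability tending to one, and*

$$d(\hat\beta,\beta_0+\Delta)=O_p(\sqrt h)\sqrt{p/n}.$$

*The same bound holds for $\|\hat\beta-\beta_0-\Delta\|_Q$ if $n^{-1}\sum_iw_i|x_i^\top v|\ge\sqrt{\bar w}\,\|v\|_Q/K$ for all $v$, where $\bar w=n^{-1}\sum_iw_i$.*

Suppose that only $h$ is known about the design. Then $\bar\nu$ and $\tau_3$ can be of order $\sqrt{nh}$. Used in the Hessian metric, the corrected form of (1) and the results of Bach and Spokoiny therefore need $hp\lesssim1$. The theorem of Rubinstein and Hopkins needs the error $\sqrt{hp/n}$ to fit in a ball of radius of order $(nh)^{-1/2}$, that is, $h^2p\lesssim1$. For $h\asymp p/n$ these conditions read $p\lesssim n^{1/2}$ and $p\lesssim n^{2/3}$. Part (a) reaches $p=o(n^{3/4})$, and the next theorem shows that this is the limit.

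**Theorem 4.2.** *Let $n=2mp$ with integers $m\to\infty$, and suppose that $p^3/n^2\to\infty$. Let the $Y_i$ be independent Poisson variables of mean one, so that $\beta_0=0$ in Poisson regression and (D) holds. There is a design with $p/n\le h\le2p/n$ such that, with probability tending to one, either $\hat\beta$ does not exist or*

$$\|\hat\beta-\beta_0-\Delta\|_Q\ge\frac1{40}\sqrt{p^4/n^3}\,\sqrt{p/n}.$$

When $p\gg n^{3/4}$, even the rate $\|\hat\beta-\beta_0\|_Q=O_p(\sqrt{p/n})$ fails for this design. Gaussian designs behave better; see Chardon, Lerasle and Mourtada (2024) and Lerasle and Roche (2026) for existence and risk bounds in that case.

## 5 Conclusions and Future Work

For convex problems, stability of the Hessian along the Newton step gives both existence and a first order expansion, with or without constraints. We have not determined the best dependence of (5) on $\tau$ as $\tau\uparrow1$. The proof also uses monotonicity throughout, so non-convex losses remain outside its scope.

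## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 384–414.

Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization*. Cambridge University Press.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Doikov, N. (2023). Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.

Josephy, N. H. (1979). Newton's method for generalized equations. Technical report, Mathematics Research Center, University of Wisconsin.

Karimireddy, S. P., Stich, S. U. and Jaggi, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv preprint.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

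Mądry, A. (2013). Navigating central path with electrical flows: from flows to matchings, and back. *FOCS*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15, 326–391.

Rubinstein, I. and Hopkins, S. B. (2025). On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572.

Spokoiny, V. (2025). Sharp bounds in perturbed smooth optimization. arXiv:2505.02002, version of October 2026.

Sun, T. and Tran-Dinh, Q. (2019). Generalized self-concordant functions: a recipe for Newton-type methods. *Math. Program.* 178, 145–213.

## Appendix A: Proofs of Results in Section 2

The step (3) is well defined. Indeed, $\theta_0+\Delta$ is the fixed point of

$$\theta\mapsto\operatorname{prox}_{sP}\big(\theta-s\{f(\theta_0)+J(\theta_0)(\theta-\theta_0)\}\big),$$

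which is a contraction for small $s>0$. In Appendices A and B we write

$$\theta_1:=\theta_0+\Delta,\qquad \zeta:=f(\theta_1)-f(\theta_0)-J(\theta_0)\Delta,\qquad G(v):=d(\theta_1+v,\theta_1)^2 .$$

### A.1 Two preliminary lemmas

In the first lemma, $\Delta$ is any vector and $\|\cdot\|_{\theta_0}$ may be degenerate.

**Lemma A.1.** *Suppose that $\tau_f(\Delta)\le\tau<1$. Put $\eta=(1-\tau)e^{-\tau}$ and $A=\frac12(e^\tau-1)\|\Delta\|_{\theta_0}$. Fix $v$ and write $G=G(v)$.*

*(a) If $J$ is symmetric everywhere, then*

$$-v^\top\zeta\le A\sqrt G+(1-\eta)G. \tag{10}$$

*(b) Without symmetry, $G\le-v^\top\zeta$ implies $\sqrt G\le(A/\eta)\exp\{\tau^2/(2\eta)\}$.*

*Proof.* By (2) and Gronwall's inequality,

$$\|u\|^2_{\theta+s\Delta}\le e^{\tau|s|}\|u\|^2_\theta\qquad\text{for all }u,\theta,s. \tag{11}$$

For $a,b\in[0,1]$ let $z(a,b)=\theta_0+a\Delta+bv$. Define

$$k(b)=\|v\|^2_{z(1,b)},\qquad U(b)=\int_0^1(1-a)\|\Delta\|^2_{z(a,b)}\,da,$$

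$$R(b)=v^\top\{f(z(1,b))-f(z(0,b))-J(z(0,b))\Delta\}.$$

Then $R(0)=v^\top\zeta$ and $\int_0^1k=G$. Also $\Lambda(b):=\int_0^b\sqrt k\le\sqrt G$. We use twice the identity $(\partial_vJ)\Delta=(\partial_\Delta J)v$, which is the symmetry of the second derivative of $f$.

*Step 1: the variation of $R$.* By this identity, (2) and (11),

$$\begin{aligned}R'(b)&=k(b)-\|v\|^2_{z(0,b)}-v^\top\partial_\Delta J(z(0,b))v\\&\le k(b)-(1-\tau)\|v\|^2_{z(0,b)}\le(1-\eta)k(b).\end{aligned}$$

Therefore

$$-v^\top\zeta-(1-\eta)G\le-R(b)\qquad\text{for all }b\in[0,1]. \tag{12}$$

*Step 2: the sizes of $R$ and $U'$.* Taylor's formula and the same identity give

$$R(b)=\int_0^1(1-a)\,v^\top\partial_\Delta J(z(a,b))\Delta\,da,\qquad U'(b)=\int_0^1(1-a)\,\Delta^\top\partial_\Delta J(z(a,b))v\,da .$$

Put $\kappa=\int_0^1se^{\tau s}ds\le1$. By (11), $\int_0^1(1-a)\|v\|^2_{z(a,b)}da\le\kappa k(b)$. Hence (2) and the Cauchy–Schwarz inequality give

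$$\max\{|R(b)|,|U'(b)|\}\le\tau\sqrt{\kappa\,U(b)\,k(b)}. \tag{13}$$

Integrating the derivative of $\sqrt{U+\varepsilon}$ and letting $\varepsilon\downarrow0$, we obtain

$$\big|\sqrt{U(b)}-\sqrt{U(0)}\big|\le\tfrac12\tau\sqrt\kappa\,\Lambda(b). \tag{14}$$

Put $\omega=\int_0^1(1-s)e^{\tau s}ds$. By (11), $U(0)\le\omega\|\Delta\|^2_{\theta_0}$. Since $2\tau\sqrt{\kappa\omega}\le\tau(\kappa+\omega)=e^\tau-1$, it follows that

$$\tau\sqrt{\kappa U(0)}\le A. \tag{15}$$

*Step 3: proof of (a).* If $J$ is symmetric, then $R=U'$. Integrate (12) over $b$ and use $x^2-y^2\le2x(x-y)$, followed by (14) and (15):

$$-v^\top\zeta-(1-\eta)G\le U(0)-U(1)\le\tau\sqrt{\kappa U(0)}\,\Lambda(1)\le A\sqrt G .$$

*Step 4: proof of (b).* We may assume $G>0$. Put $B=\tau^2/2$. By (12)–(15),

$$\eta G\le\sqrt{k(b)}\,\{A+B\Lambda(b)\}\qquad\text{for all }b\in[0,1]. \tag{16}$$

Taking $b=0$ shows that $A>0$, and hence $B>0$. Multiply (16) by $\sqrt k/(A+B\Lambda)$ and integrate. This gives

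$$\frac{\eta G}{B}\log\frac{A+B\Lambda(1)}{A}\le G,$$

so $A+B\Lambda(1)\le Ae^{B/\eta}$. Integrating (16) itself now gives $\eta G\le Ae^{B/\eta}\sqrt G$. ∎

**Lemma A.2.** *Let $f$ be monotone and continuously differentiable, let $\Delta$ satisfy (3), and let $\|\cdot\|_{\theta_1}$ be a norm. Suppose that, for some $\rho<\infty$, every $v$ with $G(v)\le-v^\top\zeta$ has $G(v)\le\rho^2$. Then $0\in f(\theta)+\partial P(\theta)$ has a solution, and every solution $\theta_1+v$ has $G(v)\le\rho^2$.*

*Proof.* For $0<T\le\infty$, let $P_T$ equal $P$ on $\{\|\theta-\theta_1\|_2\le T\}$ and $+\infty$ elsewhere. By (3), $\zeta-f(\theta_1)\in\partial P_T(\theta_1)$. Suppose that

$$-f(\theta_1+v)\in\partial P_T(\theta_1+v). \tag{17}$$

Monotonicity of $\partial P_T$ gives $G(v)\le-v^\top\zeta$, and so $G(v)\le\rho^2$. The case $T=\infty$ is the asserted bound.

For finite $T$, the map $\theta\mapsto\operatorname{prox}_{P_T}(\theta-f(\theta))$ sends the ball continuously into itself. Brouwer's theorem gives a fixed point, which solves (17).

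Since $\|\cdot\|_{\theta_1}$ is a norm, $c:=\min_{\|u\|_2=1}G(u)>0$. By monotonicity, $G(v)\ge c\|v\|_2$ whenever $\|v\|_2\ge1$. So for $T>\max\{1,\rho^2/c\}$, the fixed point $\theta^\star$ lies in the interior of the ball. It is then a local minimizer of the convex function $\theta\mapsto P(\theta)+f(\theta^\star)^\top\theta$, and hence a global one. Thus $-f(\theta^\star)\in\partial P(\theta^\star)$. ∎

### A.2 Proof of Theorem 2.1

By (11), $\|\cdot\|_{\theta_1}$ is a norm. Combine Lemma A.1(b) with Lemma A.2. ∎

## Appendix B: Proofs of Results in Section 3

### B.1 Proof of Theorem 3.1

Let $\zeta_i$ and $G_i$ be the versions of $\zeta$ and $G$ for the map $\nabla L_i$, so that $\zeta$ and $G$ are their averages. Write $\tau_i=\tau_i(\Delta)$.

Suppose first that $L_i$ is smooth. Differentiating (4) gives $\pm\partial_\Delta\nabla_2L_i\preceq\tau_i\nabla_2L_i$, and polarization gives (2). The function $(1-s)e^{-s}$ decreases on $[0,1]$. So Lemma A.1(a) yields, with $\eta=(1-\tau)e^{-\tau}$,

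$$-v^\top\zeta_i\le\tfrac12(e^{\tau_i}-1)\sqrt{\Delta^\top H_i\Delta}\,\sqrt{G_i(v)}+(1-\eta)G_i(v).$$

For a general $L_i$, convolve it with smooth probability densities whose supports shrink to the origin. This preserves convexity and (4), and the first two derivatives converge pointwise. The inequality therefore passes to the limit.

Averaging over $i$ and applying the Cauchy–Schwarz inequality gives

$$-v^\top\zeta\le\eta\rho\sqrt{G(v)}+(1-\eta)G(v)\qquad\text{for all }v. \tag{18}$$

Thus $G(v)\le-v^\top\zeta$ implies $G(v)\le\rho^2$. Since $\nabla_2F(\theta_1)\succeq e^{-\tau}Q\succ0$, Lemma A.2 proves existence and the first part of (5).

Now let $v=\hat\theta-\theta_1$. By (3), $\zeta\in\partial M(\theta_1)$. Hence (18) gives $M(\theta_1)-M(\hat\theta)\le-v^\top\zeta\le\rho^2$, which completes (5).

Apply (4) along $\Delta$ and then along $v$. Since $\int_0^1e^{-bx}db\ge1/(1+x)$ for $x\ge0$,

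$$G_i(v)=\int_0^1v^\top\nabla_2L_i(\theta_1+bv)v\,db\ge e^{-\tau}\frac{v^\top H_iv}{1+\tau_i(v)} .$$

This proves (6). For $v\ne0$, apply Jensen's inequality with weights $v^\top H_iv/(n\|v\|_Q^2)$. As $\tau_i$ is positively homogeneous, the left side of (6) is at least $\|v\|_Q^2/(1+\nu\|v\|_Q)$. Solving the resulting quadratic inequality gives (7).

Finally, let $P=0$, $u=\hat\theta-\theta_0$ and $D=d(\hat\theta,\theta_0)^2=u^\top Q\Delta$. Define

$$\begin{aligned}\phi(s)&=F(\hat\theta+s\Delta)-F(\theta_0+s\Delta)-\nabla F(\theta_0+s\Delta)^\top u\\&=\int_0^1(1-b)\,u^\top\nabla_2F(\theta_0+bu+s\Delta)u\,db .\end{aligned}$$

The first expression gives $\phi'(0)=\|\Delta\|_Q^2-D$. The second, together with (4), gives $|\phi'(0)|\le\tau\phi(0)\le\tau D$. This is (8). ∎

### B.2 Proof of Theorem 3.2

Fix $v$, and put $s_i=X_i^\top v$ and $w_i=\ell_i''(u_i)$. By the definition of $c_i$,

$$|v^\top\zeta_i|=|s_i|\,|\ell_i'(u_i+t_i)-\ell_i'(u_i)-w_it_i|\le(c_i-1)w_i|t_is_i| .$$

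Between $u_i$ and $u_i+2t_i$ we have $\ell_i''\ge w_i/c_i^2$. Therefore

$$G_i(v)\ge c_i^{-2}w_i|s_i|\min\{|s_i|,|t_i|\}.$$

There are two cases.

- If $|s_i|\le|t_i|$, then $|v^\top\zeta_i|\le\frac43(c_i-1)\sqrt{w_it_i^2G_i(v)}$.
- If $|s_i|>|t_i|$, then $|v^\top\zeta_i|\le(c_i-1)c_i^2G_i(v)\le\frac{16}{27}G_i(v)$.

Averaging gives (18) with $\eta=11/27$ and the stated $\rho$. Also $\nabla_2F(\theta_1)\succeq\frac34Q$. Existence and (5) now follow as in Section B.1. ∎

### B.3 Proof of Proposition 3.1

(a) Put $\mu=\gamma t^2/5$. Take three observations with covariates $(1,\gamma)$, $(-1,\gamma)$, $(0,1)$, responses $1+t$, $1-t$, $1$, and weights $3/2$, $3/2$, $3\mu$. Then

$$F(a,b)=e^{\gamma b}\cosh a-ta-\gamma b+\mu(e^b-b).$$

We find $Q=\operatorname{diag}(1,\gamma^2+\mu)$, $\Delta=(t,0)$ and $\tau=t$. By (9), $r\le3t^2$. Also $\nu\le\max_i(X_i^\top Q^{-1}X_i)^{1/2}\le\mu^{-1/2}$.

The minimizer $(\hat a,\hat b)$ exists by Theorem 3.1, and is unique by strict convexity. The first score equation is $e^{\gamma b}\sinh a=t$. Substituting it in the second shows that $\hat b$ is the zero of the increasing function

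$$\Psi(b)=\gamma\big(\sqrt{e^{2\gamma b}+t^2}-1\big)+\mu(e^b-1).$$

At $b_*=-t^2/(4\gamma)$ we have $e^{2\gamma b_*}\ge1-t^2/2$. Since $\sqrt{1+t^2/2}\ge1+t^2/5$, it follows that $\Psi(b_*)\ge\mu e^{b_*}>0$. Hence $\hat b<b_*$, which is the Euclidean bound. Moreover,

$$\|\hat\theta-\Delta\|_Q\ge\sqrt\mu\,|b_*|=\frac{t^3}{4\sqrt{5\gamma}}=\frac{t^4}{20\sqrt\mu}\ge\frac{\nu r^2}{180}.$$

For $t=0.1$ we have $C_i(\delta)\le\exp(0.15\sqrt2)<4/3$.

(b) Let $\varphi(u)=\log(1+e^u)$ and $g(a)=-\sin(800a)/20$. For large $\lambda$, take $n=1$ and

$$L_1(a,b)=\tfrac\lambda2(a-\tfrac1{20})^2+\varphi(b+g(a)).$$

Since $\partial L_1/\partial b>0$ everywhere, there is no minimizer. The Hessian form at a vector $(v_1,v_2)$ is

$$(\lambda+\varphi'g'')v_1^2+\varphi''\cdot(v_2+g'v_1)^2 .$$

The functions $\varphi',\varphi'',g',g''$ are bounded, and

$$2\varphi''|v_1v_2|\le\sqrt{\varphi''/\lambda}\,(\lambda v_1^2+\varphi''v_2^2).$$

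So the ratio of the Hessian form to $\lambda v_1^2+\varphi''v_2^2$ tends to one as $\lambda\to\infty$, uniformly in $(a,b)$ and $v\neq0$. In particular, the Hessian is positive definite for large $\lambda$.

Since $\log\varphi''$ is 1-Lipschitz and $|g|\le1/20$, we get $C_1(u)\le(1+o(1))e^{u+1/10}$. Using $g'(0)=-40$ and $g''(0)=0$, substitution in the Newton equation gives $\Delta=(1/20,0)$. Thus $C_1(\delta)\le(1+o(1))e^{0.175}<4/3$ for large $\lambda$. ∎

## Appendix C: Proofs of Results in Section 4

### C.1 Proof of Theorem 4.1

Write $t_i=x_i^\top\Delta=\sum_j\Pi_{ij}\epsilon_j$, where $\Pi_{ij}=x_i^\top(nQ)^{-1}x_j$. We have $\sum_jw_j\Pi_{ij}^2=h_i$ and $\sum_iw_ih_i=p$. So (D) gives $\sum_j\Pi_{ij}^2\le Kh_i$ and $\mathbb Et_i^8\le K^{12}h_i^4$. Consequently,

$$\mathbb P\big(\max_i|t_i|>\tfrac12\big)\le2^8K^{13}h^3p,\qquad \mathbb E\sum_iw_it_i^4\le K^6hp .$$

Under the hypothesis of (b), Chernoff's bound shows that the same probability is at most $2n\exp\{-1/(16K^2h)\}$. It therefore tends to zero in both cases.

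On the complementary event, Example 3.1 shows that $\hat\beta$ exists and

$$\rho^2\le r^2\le\frac9n\sum_iw_it_i^4=O_p(hp/n).$$

Since $|x_i^\top v|\le\sqrt{nh}\,\|v\|_Q$, we have $\nu\le\sqrt{nh}$. Part (a) follows from (7), and the bound on $d$ in (b) follows from (5).

For the last claim, let $v=\hat\beta-\beta_0-\Delta$ and $V=n^{-1}\sum_iw_i|x_i^\top v|$. By (6) and the Cauchy–Schwarz inequality, $V^2\le r^2(\bar w+V)$. Hence $V\le r\sqrt{\bar w}+r^2$. The design condition gives $\|v\|_Q\le K(r+\sqrt K\,r^2)$, and $r=o_p(1)$. ∎

### C.2 Proof of Theorem 4.2

Put $N=p-1$, $\sigma^2=1/(2m)=p/n$ and $\gamma=8/(N\sigma^2)$. The hypotheses say that $\sigma\to0$ and $N\sigma^4\to\infty$.

Write $\beta=(b,a_1,\dots,a_N)$, with coordinate vectors $\mathbf e_0,\dots,\mathbf e_N$. The design has $p$ blocks of $2m$ observations.

- In block $0$, every covariate is $\mathbf e_0$.
- In block $j\ge1$, half of the covariates are $\gamma\mathbf e_0+\mathbf e_j$ and half are $\gamma\mathbf e_0-\mathbf e_j$.

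Then $nQ=2m\operatorname{diag}(1+N\gamma^2,1,\dots,1)$, and $\sigma^2\le h\le2\sigma^2$.

Let $S_j$ be the mean response in block $j$. For $j\ge1$, let $D_j$ be the total response of the first half minus that of the second half, divided by $2m$. Then

$$pF(\beta)=\sum_{j=1}^N\{e^{\gamma b}\cosh a_j-D_ja_j-\gamma bS_j\}+e^b-bS_0 .$$

Eliminate the $a_j$ as in Section B.3. If $\hat\beta$ exists, then $\hat b$ is the zero of the increasing function

$$\Psi(b)=\gamma\sum_{j=1}^N\Big(\sqrt{e^{2\gamma b}+D_j^2}-S_j\Big)+e^b-S_0 .$$

Put $b_*=-\sigma^2/(4\gamma)=-N\sigma^4/32$ and $\xi_j=D_j^2-\sigma^2/2$. We have $e^{2\gamma b_*}\ge1-\sigma^2/2$, and $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$. Therefore

$$\Psi(b_*)\ge\frac8{\sigma^2}\cdot\frac1N\sum_{j=1}^N\Big\{\frac{\xi_j}2-\frac{\xi_j^2}2-(S_j-1)\Big\}-S_0 .$$

The blocks are independent, with $\mathbb ED_j^2=\operatorname{Var}S_j=\sigma^2$ and $\mathbb ED_j^4\le4\sigma^4$. By the inequalities of Chebyshev and Markov,

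$$\frac1N\sum_j\xi_j=\frac{\sigma^2}2+o_p(\sigma^2),\qquad \frac1N\sum_j\xi_j^2=O_p(\sigma^4),\qquad \frac1N\sum_j(S_j-1)=O_p\Big(\frac\sigma{\sqrt N}\Big)=o_p(\sigma^2).$$

Also $S_0=1+o_p(1)$. Hence $\Psi(b_*)\ge1-o_p(1)$. So, with probability tending to one, $\hat b<b_*$ whenever $\hat\beta$ exists.

The coordinate $\Delta_0$ of the Newton step has mean zero and variance $1/(nQ_{00})$, and $nQ_{00}\ge\sigma^{-2}$. Since $Q$ is diagonal,

$$\sqrt n\,\|\hat\beta-\Delta\|_Q\ge\sqrt{nQ_{00}}\,(|\hat b|-|\Delta_0|)\ge\frac{N\sigma^3}{32}-O_p(1).$$

As $N\sigma^3\to\infty$, the right side exceeds $p\sigma^3/40$ with probability tending to one. Finally, $p\sigma^3/\sqrt n=\sqrt{p^4/n^3}\,\sqrt{p/n}$. ∎
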